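# A Level-by-Level Proof for Extreme Quantile Estimation in the Tail Single-index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Wang and Li (2022) estimate an extreme conditional quantile by fitting an index, smoothing along it, and extrapolating. We give an elementary proof that their estimator is asymptotically normal, over the whole range of tuning parameters that they allow. We assume heavy tails with von Mises and second-order conditions, smoothness in the index that is uniform in the tail, and a regular first-step regression whose slope identifies the index. The proof treats one quantile level at a time and averages the errors in $L^1$. It uses no empirical process theory and no Gaussian approximation. It also corrects the published statement: the limit has a mean that was omitted, and one kernel constant must in general be replaced by its finite-sample version.

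*Key words and phrases:* convexity, extreme quantile, Hill estimator, local linear regression, single-index.

## 1. Introduction

Quantiles beyond the range of the data must be estimated by extrapolation. With several covariates, some dimension reduction is needed as well. Xu, Wang and Li (2022), henceforth XWL, combine the two in the tail single-index model. Their main result, Theorem 3, gives the limit law of the extrapolated quantile. It rests on their Theorem 2, which concerns a Hill-type average of a growing number of local linear regression quantiles.

Existing analyses of such averages fall into two groups. The first keeps the number of quantile levels fixed, so that a multivariate central limit theorem suffices; see Daouia et al. (2011) and Wang, Ji and Chen (2026). This does not cover the estimator of XWL. The second lets the number grow and approximates the regression quantiles uniformly over the levels; see Wang, Li and He (2012), Theorem 1 of XWL, and Wang et al. (2026), who use bracketing and a functional limit theorem. We have not seen the online supplement of XWL, so our comparison refers to the route laid out in their main text.

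Our proof differs from the second group in three ways. First, the error of an average is at most the average of the errors, so an $L^1$ expansion at each single level is enough. The required tail bound comes from Chebyshev's inequality at four points. Second, the highest levels, at which the window may contain no exceedance, need only a crude bound. Third, we never expand in the estimated index. A regression quantile does not change when responses above it are moved, so the tail observations can be treated as a fresh sample. In addition, sums evaluated at a regression quantile obey the usual variance bound, up to a constant.

Several ingredients are borrowed. The use of convexity follows Hjort and Pollard (1993). Mammen et al. (2013) work with moments of truncated kernel quantile estimators to go beyond Bahadur bounds. The invariance just mentioned and the enumeration of exact fits are due to Koenker and Bassett (1978), and Portnoy (2012) combines that enumeration with local limit expansions. The role of the design centroid in Lemma 5 goes back to Bassett and Koenker (1982).

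Section 2 defines the estimator. Section 3 states the results and compares them with those of XWL. Section 4 concludes. All proofs are in the Supplementary Material that follows it.

## 2. Methodology

### 2.1 Notation and the tail single-index model

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $F(y|x)$, $f(y|x)$ and $Q_\tau(Y|x)$ be the conditional distribution function, density and quantile. Write $\tilde X=(1,X^T)^T$, $q=p+1$ and $\rho_\tau(y)=y\{\tau-I(y<0)\}$. The model says that $Q_\tau(Y|X)$ is a function of $X^T\beta_0$ for all $\tau>\tau_c$.

Fix $\tau_0\in(\tau_c,1)$, and let $\theta_0=(\alpha,\beta^T)^T$ minimize the risk $E\{\rho_{\tau_0}(Y-\tilde X^T\theta)-\rho_{\tau_0}(Y)\}$. The theorems of XWL are written in terms of $Z=X^T\beta$, which presupposes that $\beta$ is a nonzero multiple of $\beta_0$. We make this part of the model:
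$$Q_\tau(Y|X)=G_\tau(Z),\qquad \tau>\tau_c. \tag{2.1}$$
The next proposition follows the idea of Li and Duan (1989) and Zhu et al. (2012).

**Proposition 2.1.** *Suppose that $E\|X\|<\infty$ and that $E(X|Z_0)$ is linear in $Z_0=X^T\beta_0$. Let $\ell(Z_0)$ minimize the risk among affine functions of $Z_0$. If $F\{\ell(Z_0)|X\}$ is a function of $Z_0$, then $\ell(Z_0)$ minimizes the risk among all affine functions of $X$.*

**Remark 1.** The last hypothesis holds if the single-index structure is global, or if $\ell(Z_0)$ stays above the $\tau_c$th conditional quantile. XWL omit it, but it cannot be dropped. Let $X=(Z_0,X_2)^T$ be standard normal, with $Q_\tau(Y|X)=Z_0^2+(1-\tau)^{-1}$ for $\tau\ge\tau_c$. Below the $\tau_c$th quantile, let $F(y|X)$ increase strictly in $X_2$. Then $E[X_2F\{\ell(Z_0)|X\}]>0$ for every line $\ell$, so $\beta$ is not a multiple of $\beta_0$.

### 2.2 Three-step estimation

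In the first step, $\hat\theta=(\hat\alpha,\hat\beta^T)^T$ minimizes $\sum_i\rho_{\tau_0}(Y_i-\tilde X_i^T\theta)$. In case of ties we take the lexicographically smallest minimizer.

**Proposition 2.2.** *Under condition C4 below, all minimizers lie within $O_p(n^{-1/2})$ of $\theta_0$.*

In the second step, fix a covariate value $x_0$ and put
$$z=x_0^T\beta,\qquad \hat z=x_0^T\hat\beta,\qquad u_i=(X_i-x_0)^T\hat\beta/h,\qquad K_i=K(u_i).$$
For $\tau=1-1/t$, let $\hat\ell_t$ be any line minimizing $\sum_iK_i\rho_\tau\{Y_i-\ell(u_i)\}$, and set $\hat G_\tau(\hat z)=\hat\ell_t(0)$. With $\tau_j=1-j/n$ and $m=\lceil n^\eta\rceil$, $0<\eta<1$, define
$$\hat\gamma=\frac1k\sum_{j=m}^k\log\frac{\hat G_{\tau_j}(\hat z)}{\hat G_{\tau_k}(\hat z)}.$$

In the third step, the estimator at the extreme level $\tau^*$ is
$$\hat G_{\tau^*}(\hat z)=d_n^{\hat\gamma}\,\hat G_{\tau_k}(\hat z),\qquad d_n=\frac{k}{n(1-\tau^*)}.$$

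## 3. Theoretical properties

Let $U(t;v)=G_{1-1/t}(v)$, let $\gamma(v)$ be the extreme value index, and write $\gamma=\gamma(z)>0$. Let $J$ be a compact interval with $z$ in its interior. We number the conditions to match those of XWL.

**C1.** There are $\varrho<0$ and a function $A(t)\to0$, regularly varying with index $\varrho$, such that for every $x>0$,
$$\frac{U(tx;z)/U(t;z)-x^\gamma}{A(t)}\to x^\gamma\frac{x^\varrho-1}{\varrho}\qquad(t\to\infty).$$

**C2.** The functions $\gamma(v)$ and $r(t,v)=\log\{t^{-\gamma(v)}U(t;v)\}$ are twice continuously differentiable in $v\in J$, and $\partial_v^2r$ is bounded over $v\in J$ and large $t$.

**C3.** For $b$ near $\beta$, $X^Tb$ has a density $f_b$, and $f_b(v)\to f_Z(z)>0$ as $(b,v)\to(\beta,z)$.

**C4.** We have $E\|X\|^2<\infty$. The density $f(\cdot|x)$ is continuous at $\tilde x^T\theta_0$. Within a fixed distance $\delta_0$ of that point it is at most $\bar f(x)$, where $E\{\bar f(X)\|\tilde X\|^2\}<\infty$. The matrix $B=E\{f(\tilde X^T\theta_0|X)\tilde X\tilde X^T\}$ is nonsingular.

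**C5.** The kernel $K$ is a bounded symmetric probability density supported in $[-1,1]$.

**C6.** As $t\to\infty$, $t\,\partial_tU(t;v)/U(t;v)\to\gamma(v)$ uniformly in $v\in J$.

The tuning parameters satisfy exactly the conditions in Theorem 2 of XWL:
$$\begin{gathered}k/n\to0,\qquad m=o(k^{1/2}),\qquad h\to0,\qquad kh\to\infty,\\ (kh)^{1/2}h^2\log(n/k)\to\lambda_1\in\mathbb R,\qquad (kh)^{1/2}A(n/k)\to\lambda_2\in\mathbb R.\end{gathered}\tag{3.1}$$

Conditions C1, C3 and C6 are those of XWL, and C5 is weaker than theirs. Our C4 replaces theirs. It is the usual regularity behind the sandwich formula in their Proposition 2.2, which they state without conditions.

For C2, XWL ask that $G_\tau''$ be bounded, without saying whether the bound depends on $\tau$. A uniform bound implies our C2 on a smaller interval. Indeed, positivity of $U$ then bounds the first two $v$-derivatives of $\log U$, so $\gamma(\cdot)$ is constant and $\partial_v^2r$ is bounded. Our C2 also covers a varying $\gamma(\cdot)$, as their bias formula requires. A separate bound for each $\tau$ would not even ensure that the derivative $\gamma'(z)$ in that formula exists, and we claim nothing under that reading.

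Let $\mu_2=\int u^2K$, $\nu_0=\int K^2$ and $\sigma^2=\gamma^2\nu_0/f_Z(z)$. Let $\pi_b$ be the line minimizing
$$\int K(u)\{u^2-\pi(u)\}^2f_b(x_0^Tb+hu)\,du.$$
Then $\mu_n=\pi_{\hat\beta}(0)$ is the finite-sample bias constant of local linear smoothing, and $\mu_n\to\mu_2$ in probability by C3.

**Theorem 1.** *Assume (2.1), C1–C6 and (3.1). For any sequence $\tau\ge\tau_k$ with $nh(1-\tau)\to\infty$,*
$$\frac{\{nh(1-\tau)\}^{1/2}}{\gamma G_\tau(z)}\Big\{\hat G_\tau(\hat z)-G_\tau(z)-\tfrac12h^2\mu_nG''_\tau(z)\Big\}=W_n(\tau)+o_p(1),$$
*where $W_n(\tau)=\{nh(1-\tau)\}^{-1/2}f_Z(z)^{-1}\sum_iK_i[\tau-I\{Y_i\le G_\tau(Z_i)\}]$. For finitely many fixed $x\in(0,1]$, the variables $W_n\{1-x(1-\tau)\}$ are asymptotically jointly normal, with mean zero and covariance $\nu_0f_Z(z)^{-1}\min(x,x')/\sqrt{xx'}$.*

**Remark 2.** Theorem 1 is only a tool. It assumes (3.1), and it is not the uniform statement in Theorem 1 of XWL. That statement fails when $mh\to0$, which their conditions allow. In that case, with probability tending to one, no observation in the window exceeds its $\tau_m$th quantile, so $W_n(\tau_m)\to0$. The next two theorems need no condition on $mh$.

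**Theorem 2.** *Assume (2.1), C1–C6 and (3.1). On a possibly enlarged probability space there are Brownian motions $\tilde W_n$ such that*
$$(kh)^{1/2}\Big\{\hat\gamma-\gamma-\frac{A(n/k)}{1-\varrho}-\mu_2\gamma'(z)^2h^2\log\frac nk\Big\}=\sigma N_n+o_p(1),$$
*where $N_n=\int_0^1\{x^{-1}\tilde W_n(x)-\tilde W_n(1)\}\,dx$ is standard normal.*

This is Theorem 2 of XWL. The further bias terms that they list for $\gamma'(z)=0$ are $o(h^2)$, and hence negligible under (3.1).

**Theorem 3.** *Assume in addition that $d_n\to\infty$ and $(kh)^{-1/2}\log d_n\to0$. Then*
$$\frac{(kh)^{1/2}}{\log d_n}\Big\{\frac{\hat G_{\tau^*}(\hat z)}{G_{\tau^*}(z)}-1-\frac12h^2\mu_n\frac{G''_{\tau_k}(z)}{G_{\tau_k}(z)}+A\Big(\frac nk\Big)\frac{d_n^\varrho-1}{\varrho}\Big\}=\lambda+\sigma N_n+o_p(1),$$
*where $\lambda=\lambda_1\mu_2\gamma'(z)^2+\lambda_2/(1-\varrho)$. One may replace $\mu_n$ by $\mu_2$ in each of the following cases:*

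*(a) $\log(n/k)=O(\log d_n)$, which holds whenever $n(1-\tau^*)$ is bounded;*

*(b) the densities $f_b$ are Hölder continuous near $z$, uniformly in $b$ near $\beta$;*

*(c) $G_\tau''(z)/G_\tau(z)$ is bounded as $\tau\to1$.*

**Remark 3.** XWL state Theorem 3 without $\lambda$ and with $\mu_2$ in place of $\mu_n$. Their error factor $1+o_p(1)$ is equivalent to our additive error, because $N_n$ is standard normal. Neither correction can be avoided.

The term $\lambda$ is the bias of $\hat\gamma$, which extrapolation multiplies by $\log d_n$. For an example, let $X$ be uniform on $[-1,1]$, $x_0=0$ and $Y=X+\varepsilon$. Here $\varepsilon$ is independent of $X$, with a smooth positive density and upper quantiles $1+(1-\tau)^{-1}$. Then $U(t;v)=t+1+v$, $A(t)=-1/t$ and $\varrho=-1$. The choice $k=\lceil n^{3/4}\rceil$, $h=n^{-1/4}$, $\eta=0.1$ gives $\lambda=-1/2$.

As for $\mu_n$, take $p=1$, the Epanechnikov kernel, and $f_Z(z+v)=f_Z(z)\{1+|\log|v||^{-1/2}\sin\log|v|\}$ near $v=0$. Then
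$$\mu_n-\mu_2=|\log h|^{-1/2}\{\operatorname{Im}(\omega h^{\mathrm i})+o_p(1)\},\qquad \omega=\int K(u)(u^2-\mu_2)|u|^{\mathrm i}\,du\ne0.$$
If $\lambda_1\gamma'(z)\neq0$, $k=\lceil n^{1/2}\rceil$ and $d_n=\log n$, using $\mu_2$ adds a term of order $\sqrt{\log n}/\log\log n$ along a subsequence.

## 4. Discussion

Apart from calculus and elementary probability, the proof uses two classical inequalities, both stated below: Esseen's concentration bound and the uniform form of the second-order condition. Lemma 2 and the conditioning in Lemma 3 serve only to handle an index estimated from the same data. For a known index they reduce to the variance of a sum and Lyapunov's theorem. They impose no lower bound on $h$ beyond $kh\to\infty$, so the window may be narrower than the error in $\hat\beta$. The results concern a fixed $x_0$, a fixed $\tau_0$ and a fixed dimension.

## Supplementary Material

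Write $\kappa=kh$, $t_j=n/j$, $f_0=f_Z(z)$ and $L=\log U$. The variables $V_i=1-F(Y_i|X_i)$ are uniform and independent of the covariates. By C6, after shrinking $J$, we may fix $t_0>(1-\tau_c)^{-1}$ such that $U>0$ and
$$\gamma/2\le t\,\partial_tL(t,v)\le2\gamma,\qquad t\ge t_0,\ v\in J. \tag{S.1}$$
On this range define $\bar F$ by $\bar F\{U(t;v)|v\}=1/t$.

### S1. Convexity and the first step

**Lemma 1.** *Let $H$ be positive definite of any order $q$. Let $\mathcal E$ consist of the $2q$ columns of $\pm2\sqrt q\,H^{-1}$. Let $\Psi(a)$ be a subgradient at $a$ of a convex function with a minimizer $\hat a$. If, for some $a$ and $x>0$,*
$$\|\Psi(a+xe)-xHe\|\le x\quad\text{for all }e\in\mathcal E,$$
*then $\|\hat a-a\|\le C_Hx$, where $C_H$ depends only on $H$.*

*Proof.* Choose $e\in\mathcal E$ with $(He)^T(\hat a-a)\ge2\|\hat a-a\|$, and put $\psi=\Psi(a+xe)$. Convexity gives $\psi^T(\hat a-a-xe)\le0$. Hence
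$$x\|\hat a-a\|\le\psi^T(\hat a-a)\le x\psi^Te\le(2\sqrt q+1)\|e\|x^2.\qquad\square$$

*Proof of Proposition 2.1.* The variable $\psi=F\{\ell(Z_0)|X\}-\tau_0$ is a function of $Z_0$, and $E\psi=E(Z_0\psi)=0$. Thus $E(X\psi)=E\{E(X|Z_0)\psi\}=0$. These are the first-order conditions for the full convex problem. $\square$

*Proof of Proposition 2.2.* A subgradient of the loss is $\zeta_\theta=\tilde X\{I(Y\le\tilde X^T\theta)-\tau_0\}$, and $E\zeta_{\theta_0}=0$. We have $E\zeta_{\theta_0+a}=Ba+o(\|a\|)$. This follows by dominated convergence on $\{\|\tilde X\|\|a\|\le\delta_0\}$, while the complement contributes $o(\|a\|)$ because $E\|X\|^2<\infty$. The sample mean of $\zeta_\theta$ has variance $O(1/n)$. Apply Chebyshev's inequality and Lemma 1 with $H=B$ and $x$ a large multiple of $n^{-1/2}$. $\square$

For a fixed $M$, let $\Theta_n=\{\theta:\|\theta-\theta_0\|\le M/\sqrt n\}$. Let $\Omega_n$ be the event that $\hat\theta\in\Theta_n$, the $\tilde X_i$ span $\mathbb R^q$, and $\max_i\|\tilde X_i\|\le\delta_0\sqrt n/M$. Since $\max_i\|X_i\|=o_p(\sqrt n)$, we have $\liminf_n P(\Omega_n)\to1$ as $M\to\infty$. It therefore suffices to work on $\Omega_n$. We write $P^*$ and $E^*$ for probability and expectation restricted to this event, without renormalizing.

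Below, $n$ is large and constants may depend on $M$. The letter $b$ denotes a nonrandom vector with $\|b-\beta\|\le M/\sqrt n$, and all bounds are uniform in $b$. By C3, the variable $u=(X-x_0)^Tb/h$ has density $h\{f_0+o(1)\}$ on $[-1,1]$.

### S2. Sums evaluated at the estimated index

Being an extreme point of the set of minimizers, $\hat\theta$ fits exactly a set $\mathcal B$ of $q$ observations with linearly independent $\tilde X_i$. Almost surely it fits no others.

**Lemma 2.** *Let $g_b(X,Y)$ be a jointly measurable family, possibly depending on $n$, with $Eg_b^2\le\varsigma^2$ for all $b$. Put $\bar g_b=g_b-Eg_b$. Then*
$$E^*\Big\{\sum_{i\notin\mathcal B}\bar g_{\hat\beta}(X_i,Y_i)\Big\}^2\le Cn\varsigma^2 .$$

When $g_b$ is bounded, restoring the terms in $\mathcal B$ changes the sum by $O(1)$.

*Proof.* We use the inequality of Esseen (1968): for every finite positive measure $\nu$ on $\mathbb R^q$ and every $c>0$,
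$$\sup_y\nu\{x:\|x-y\|\le1\}\le C_{q,c}\int_{\|w\|\le c}|\hat\nu(w)|\,dw .$$
(To see this, integrate a nonnegative function that exceeds one on the unit ball and has Fourier transform supported in $\|w\|\le c$.)

Fix $\theta\in\Theta_n$ with slope $b$. Put $S=\sum_{i>q}\zeta_{\theta}(X_i,Y_i)$ and $D=\sum_{i>q}\bar g_b(X_i,Y_i)$. We have $\|\zeta_\theta\|\le\|\tilde X\|\in L^2$, and $\operatorname{Var}\zeta_\theta$ tends to the positive definite matrix $E\zeta_{\theta_0}\zeta_{\theta_0}^T$. So the characteristic function of $\zeta_\theta$ has modulus at most $e^{-c\|w\|^2}$ on $\|w\|\le c$, for some fixed $c>0$. Also,
$$|E\bar g_be^{\mathrm iw^T\zeta_\theta}|=|E\bar g_b(e^{\mathrm iw^T\zeta_\theta}-1)|\le C\varsigma\|w\|.$$
Expanding $D^2$ therefore gives
$$|ED^2e^{\mathrm iw^TS}|\le Cn\varsigma^2(1+n\|w\|^2)e^{-cn\|w\|^2/2},\qquad\|w\|\le c.$$
Esseen's inequality, applied to $\nu(\cdot)=E\{D^2I(S\in\cdot)\}$, yields
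$$\sup_yE\{D^2I(\|S-y\|\le1)\}\le Cn^{1-q/2}\varsigma^2. \tag{S.2}$$

There are at most $n^q$ choices of $\mathcal B$, and by symmetry we may consider $\mathcal B=\{1,\dots,q\}$. Let $\theta$ be the exact fit through these observations. Given $X_1,\dots,X_q$ obeying the bound in $\Omega_n$, its density on $\Theta_n$ is at most $\prod_{i\le q}\|\tilde X_i\|\bar f(X_i)$, by Hadamard's inequality. The volume of $\Theta_n$ is $Cn^{-q/2}$.

If $\theta$ is optimal, then $S\in\{\sum_{i\le q}a_i\tilde X_i:|a_i|\le1\}$. This set is covered by $C\prod_{i\le q}\|\tilde X_i\|$ unit balls. Conditioning on the first $q$ observations and using (S.2), we obtain the bound
$$Cn^q\cdot n^{-q/2}\cdot n^{1-q/2}\varsigma^2\,\big[E\{\|\tilde X\|^2\bar f(X)\}\big]^q\le Cn\varsigma^2.\qquad\square$$

**Lemma 3.** *Let $t\to\infty$ and $s=\{t/(nh)\}^{1/2}\to0$. Let $g_n$ vanish outside $(0,1)$ and converge to $g$ in $L^3$. Then*
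$$s\sum_iK_i\Big\{g_n(tV_i)-\frac1t\int g_n\Big\}\xrightarrow{d}N\Big(0,f_0\nu_0\int g^2\Big).$$

*Proof.* By (S.1), fix $\epsilon<1/t_0$ with $U(1/\epsilon;v)>\alpha+v+1$ on $J$. Let $\mathcal I=\{i:Z_i\in J,\ V_i<\epsilon\}$. For $i\in\mathcal I$, lower $Y_i$ to $\alpha+Z_i+1$, and let $\check\theta$ and $\check K_i$ be the resulting first-step estimator and weights.

The first-step objective changes only by a constant on the open set $\{\theta:\max_i|\tilde X_i^T(\theta-\theta_0)|<1\}$. With probability tending to one, this set contains all the original minimizers. By convexity, the two objectives then have the same minimizers, so $\check\theta=\hat\theta$. Also with probability tending to one, $Z_i\in J$ whenever $K_i>0$.

Lemma 2 gives
$$\sum_iK_i\{I(V_i<\epsilon)/\epsilon-1\}=O_p(\sqrt{nh}),\qquad \sum_iK_i^2I(V_i<\epsilon)=nh\,\epsilon f_0\nu_0\{1+o_p(1)\}.$$
By the first relation, the statistic equals
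$$s\sum_{i\in\mathcal I}\check K_i\Big\{g_n(tV_i)-\frac1{t\epsilon}\int g_n\Big\}+O_p(t^{-1/2}).$$
Condition on the covariates, on $\mathcal I$, and on the responses outside $\mathcal I$. The $\check K_i$ are then fixed, and the $V_i$, $i\in\mathcal I$, are independent and uniform on $(0,\epsilon)$. The summands are centered. By the second relation, their variances add up to $f_0\nu_0\int g^2+o_p(1)$, and their third absolute moments add up to $O_p(s)$. Lyapunov's theorem completes the proof. $\square$

### S3. Tail estimates

Let $t\ge t_k$ be any sequence with $s=\{t/(nh)\}^{1/2}\to0$. Note that $s\ge\kappa^{-1/2}$. By (3.1), $h^5=O(1/k)=O(n^{-2\eta})$. Moreover, $t^{-1/2}\log t$ is eventually decreasing and $\varrho<0$. Hence
$$h(\log n)^C\to0\ \text{ for every }C,\qquad h^2\log t=O(s),\qquad A(t)=O(s). \tag{S.3}$$
The uniform form of C1 (de Haan and Ferreira, 2006, Theorem B.2.18, with $\varrho<0$) gives
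$$L(tx,z)-L(t,z)=\gamma\log x+A(t)\Big\{\frac{x^\varrho-1}{\varrho}+o(1)\Big\}\quad\text{uniformly in }x\ge\tfrac12. \tag{S.4}$$

If a function $D$ on $J$ has bounded second derivative, Taylor's formula gives Landau's inequality $\|D'\|_\infty\le C(\|D\|_\infty+\|D\|_\infty^{1/2})$. Apply it to $r(t,\cdot)$ and to $r(te^w,\cdot)-r(t,\cdot)$, which are $o(\log t)$ and $o(|w|)$ by C6. Uniformly in $v\in J$ and $w\ge-1$, we get
$$\begin{aligned}\partial_vL(t,v)&=\{\gamma'(v)+o(1)\}\log t,\\ \partial_vL(te^w,v)-\partial_vL(t,v)&=\gamma'(v)w+o(|w|+|w|^{1/2}).\end{aligned}\tag{S.5}$$

Put $L_1(t)=\partial_vL(t,z)$, $L_2(t)=\partial_v^2L(t,z)$ and
$$c_t=\frac{h^2}2\,\frac{\partial_v^2U(t;z)}{U(t;z)}=\frac{h^2}2\{L_2(t)+L_1(t)^2\}.$$
Then $c_t=O(h^2\log^2t)$, so $c_t^2$ and $c_th\log t$ are $o(s)$ by (S.3). With $\mathbf u=(1,u)^T$, parametrize lines by $a\in\mathbb R^2$:
$$\ell_a(u)=U(t;z)\{1+hL_1(t)u+c_t\pi_b(u)+\gamma a^T\mathbf u\}.$$

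**Lemma 4.** *(i) Uniformly in $|u|\le1$ and $\|a\|\le1/(4\gamma)$,*
$$t\bar F\{\ell_a(u)|z+hu\}=1+\frac{c_t}\gamma\{u^2-\pi_b(u)\}-a^T\mathbf u+o(s+\|a\|)+O(\|a\|^2).$$
*(ii) For any $t\to\infty$ and any function $y(u)$ with $\bar F\{y(u)|z+hu\}\le C/t$,*
$$nE\Big[\big|P\{Y>y(u)|X\}-\bar F\{y(u)|z+hu\}\big|\,I(|u|\le1)\Big]=O(\sqrt{nh}\,t^{-3/4})+o(1).$$

*Proof.* (i) By C2 and (S.3),
$$U(t;z+hu)/U(t;z)=1+hL_1(t)u+c_tu^2+o(s).$$
Define $w$ by $\ell_0(u)=U(te^w;z+hu)$. Then
$$L(te^w,z+hu)-L(t,z+hu)=c_t\{\pi_b(u)-u^2\}+o(s),$$
and (S.1) gives $w=O(h^2\log^2t+s)$. By (S.5), replacing $z+hu$ by $z$ on the left costs $o(h|w|^{1/2})=o(s)$. By (S.4), the left side is therefore $\gamma w+o(s)$. Since $t\bar F\{\ell_0(u)|z+hu\}=e^{-w}$ and $w^2=o(s)$, this proves the case $a=0$.

Passing from $\ell_0$ to $\ell_a$ multiplies $\bar F$ by $(\ell_a/\ell_0)^{-1/\gamma+o(1)}$, by C6. This factor is $1-a^T\mathbf u+o(\|a\|)+O(\|a\|^2)$.

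(ii) Put $\Delta=Z-z-hu=(X-x_0)^T(\beta-b)$, and write $y(u)=U(t';z+hu)$ with $t'\ge t/C$. Suppose that $|\Delta|\le\delta$, for a small fixed $\delta$. By (S.1) and (S.5), $P\{Y>y(u)|X\}=(t')^{-1+O(|\Delta|)}$. This differs from $1/t'$ by at most $C|\Delta|t^{-3/4}$. The Cauchy–Schwarz inequality gives $nE\{|\Delta|I(|u|\le1)\}\le C\sqrt{nh}$. Finally, $nP(|\Delta|>\delta)\to0$ because $E\|X\|^2<\infty$. $\square$

**Lemma 5.** *Put $y_-=U(t_k/4;z)$ and $y_+=U(t_k\kappa^2;z)$. With probability tending to one, $y_-\le\hat\ell_t(0)\le2y_+$ for all $t\ge t_k$ simultaneously.*

*Proof.* By (S.1) and (S.5), $\bar F\{U(t;z)|z+hu\}=t^{-1+O(h)}\sim1/t$ for $t_k/4\le t\le n^2$. Choose $u_*>0$ with $\int_{u_*}^1K=1/3$. Lemmas 2 and 4(ii) give
$$\sum_iK_iI(\pm u_i\ge u_*,\,Y_i>y_-)=\tfrac43\kappa f_0\{1+o_p(1)\},\qquad\frac1{t_k}\sum_iK_i=\kappa f_0\{1+o_p(1)\},$$
and $\bar u=\sum_iK_iu_i/\sum_iK_i=o_p(1)$.

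Since $t_k\kappa^2=nh\kappa$, the same lemmas show that the number of $i\notin\mathcal B$ with $|u_i|\le1$ and $Y_i>y_+$ is $o_p(1)$. For $i\in\mathcal B$ with $|u_i|\le1$, we have $Y_i=\hat\alpha+\hat z+hu_i=O_p(1)$. So with probability tending to one, no response in the window exceeds $y_+$.

Up to a constant, the local objective is
$$\sum_iK_i\{Y_i-\ell(u_i)\}_++t^{-1}\ell(\bar u)\sum_iK_i .$$
Suppose that $\hat\ell_t<y_-$ somewhere in $[-u_*,u_*]$. Being linear, it is then below $y_-$ on all of $[u_*,1]$ or all of $[-1,-u_*]$. The points above it have weight greater than $t^{-1}\sum_iK_i$, so raising it would lower the objective. Hence $\hat\ell_t\ge y_->0$ on $[-u_*,u_*]$.

Comparison with the constant line $y_+$ gives $\hat\ell_t(\bar u)\le y_+$. When $|\bar u|\le u_*/2$, positivity on $[-u_*,u_*]$ gives $\hat\ell_t(0)\le2\hat\ell_t(\bar u)\le 2y_+$. $\square$

### S4. Proof of Theorem 1

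Let $t=1/(1-\tau)$. Take $b=\hat\beta$ in $\ell_a$, and write $\hat\ell_t=\ell_{\hat a}$. Thus
$$\hat\ell_t(0)/U(t;z)=1+\mu_nc_t+\gamma\hat a_1. \tag{S.6}$$
Define
$$\Psi(a)=s^2\sum_iK_i\mathbf u_i\big[t^{-1}-I\{Y_i>\ell_a(u_i)\}\big],\qquad\xi=s^2\sum_iK_i\mathbf u_i\{I(V_i<t^{-1})-t^{-1}\}.$$
Then $\Psi$ is a subgradient of a positive multiple of the local objective. Lemma 2 gives $E^*\|\xi\|^2\le Cs^2$.

For a nonrandom $b$, Lemma 4 gives the mean of $\Psi(a)+\xi$. The term containing $c_t$ integrates to zero by the definition of $\pi_b$. So the mean is
$$Ha+o(s+\|a\|)+O(\|a\|^2),\qquad H=f_0\operatorname{diag}(1,\mu_2).$$
Given $X$, the events $\{V<1/t\}$ and $\{Y>\ell_a(u)\}$ are almost surely nested. Hence Lemma 4 also shows that the second moments of the summands add up to at most $Cs^2\{\|a\|+o(1)\}$. By Lemma 2, for each nonrandom $a$ with $\|a\|\le1/(4\gamma)$, we have on $\Omega_n$
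$$\begin{gathered}\Psi(a)=Ha-\xi+R(a)+o(s+\|a\|)+O(\|a\|^2),\\ E^*\|R(a)\|^2\le Cs^2\{\|a\|+o(1)\},\end{gathered}\tag{S.7}$$
where the $o$ and $O$ terms have nonrandom bounds.

We use (S.7) twice. First, let $s\le x\le\delta$, with $\delta$ small and fixed. At the four points $a=xe$, $e\in\mathcal E$, the $o$ and $O$ terms total at most $x/2$. Chebyshev's inequality and Lemma 1 give
$$P^*(\|\hat a\|>C_Hx)\le Cs^2/x^2,\qquad0<x\le\delta, \tag{S.8}$$
the case $x<s$ being trivial.

Second, fix $\varepsilon>0$. Round $H^{-1}\xi/s$ to a fixed lattice, fine enough that the rounded point $a_*/s$ satisfies $\|Ha_*-\xi\|\le\varepsilon s/2$. Since $\xi/s$ is tight, $a_*/s$ lies in a fixed finite set with arbitrarily high probability. Applying (S.7) at finitely many points, we find that with probability tending to one,
$$\|\Psi(a_*+\varepsilon se)-\varepsilon sHe\|\le\varepsilon s\quad\text{for all }e\in\mathcal E.$$
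Lemma 1 gives $\|\hat a-a_*\|\le C_H\varepsilon s$. As $\varepsilon$ is arbitrary,
$$\hat a=H^{-1}\xi+o_p(s). \tag{S.9}$$
The first coordinate of $H^{-1}\xi$ is $sW_n(\tau)$, so (S.6) gives the expansion. Joint normality follows from Lemma 3, applied to linear combinations of the functions $x^{-1/2}I(0<\cdot<x)$. $\square$

### S5. Proof of Theorem 2

Intersect $\Omega_n$ with the event in Lemma 5. By (S.1), every summand of $\hat\gamma$ is now $O(\log\kappa)$. Put $j_0=\lceil k\kappa^{-3/4}\rceil$. Changing the lower limit of summation from $m$ to $j_0$ costs
$$O\{(m+j_0)k^{-1}\log\kappa\}=o(\kappa^{-1/2}),$$
because $m=o(k^{1/2})$ and $h^{1/2}\log\kappa\to0$. From now on, sums run over $j_0\le j\le k$.

Define $T_j=\log\{\hat\ell_{t_j}(0)/U(t_j;z)\}-\mu_nc_{t_j}$. Then
$$\hat\gamma=\frac1k\sum_j\{L(t_j,z)-L(t_k,z)\}+\frac{\mu_n}k\sum_j(c_{t_j}-c_{t_k})+\frac1k\sum_j(T_j-T_k)+o(\kappa^{-1/2}).$$

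*The first sum.* We have $k^{-1}\sum_j\log(k/j)=1+O(\kappa^{-3/4}\log\kappa)$ and $\int_0^1(x^{-\varrho}-1)\varrho^{-1}dx=1/(1-\varrho)$. By (S.4), the first term is $\gamma+A(t_k)/(1-\varrho)+o(\kappa^{-1/2})$.

*The second sum.* With $w=\log(k/j)$, C2 and (S.5) give
$$L_2(t_j)-L_2(t_k)=O(1+w),\qquad L_1(t_j)-L_1(t_k)=\gamma'(z)w+o(1+w),$$
and $L_1(t_k)=\{\gamma'(z)+o(1)\}\log t_k$. Hence
$$c_{t_j}-c_{t_k}=h^2\log t_k\,\{\gamma'(z)^2w+o(1+w^2)\}.$$
The second term is therefore $\mu_2\gamma'(z)^2h^2\log t_k+o_p(\kappa^{-1/2})$.

*The third sum.* Let $s_j=(jh)^{-1/2}\le\kappa^{-1/8}$, and let $\xi_j$ be the first coordinate of $\xi$ at $t=t_j$. By (S.6) and (S.9), along any sequence $j=j(n)$,
$$T_j=\gamma\xi_j/f_0+o_p(s_j).$$
By (S.6) and (S.8), $P^*(|T_j|>x)\le Cs_j^2/x^2$ for $x$ up to a fixed constant. Also $|T_j|\le C\log\kappa$. Therefore
$$E^*|T_j|^{3/2}\le Cs_j^{3/2}+Cs_j^2(\log\kappa)^{3/2}=O(s_j^{3/2}).$$
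Thus $(T_j-\gamma\xi_j/f_0)/s_j$ is uniformly integrable on $\Omega_n$, and so tends to zero in $L^1$. Choosing for each $n$ the worst $j$, we obtain
$$\max_j s_j^{-1}E^*|T_j-\gamma\xi_j/f_0|\to0 .$$
Since $k^{-1}\sum_js_j\le2\kappa^{-1/2}$, the third term equals
$$\frac\gamma{f_0k}\sum_j(\xi_j-\xi_k)+o_p(\kappa^{-1/2})=\frac\gamma{f_0\kappa}\sum_iK_i\,g_n(t_kV_i)+o_p(\kappa^{-1/2}),$$
where
$$g_n(x)=\sum_j\Big\{\frac{I(x<j/k)}{j}-\frac{I(x<1)}{k}\Big\},\qquad x>0.$$
On $(0,1)$ we have $\int g_n=0$, $|g_n(x)|\le1+|\log x|$ and $g_n(x)\to g(x)=-\log x-1$. As $\int_0^1g^2=1$, Lemma 3 gives
$$S_n:=\sqrt\kappa(\hat\gamma-\gamma)-\lambda\xrightarrow{d}N(0,\sigma^2).$$

The Brownian form is a restatement of this limit. The randomized quantile transform of $S_n$ gives a standard normal $N_n$ with $S_n=\sigma N_n+o_p(1)$. For an independent Brownian motion $W$, put
$$\tilde W_n(x)=W(x)+\Big(N_n-\int_0^1g\,dW\Big)\int_0^xg .$$
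This replaces one Gaussian coordinate of $W$ by $N_n$, so $\tilde W_n$ is a Brownian motion. Integration by parts gives $\int_0^1\{x^{-1}\tilde W_n(x)-\tilde W_n(1)\}dx=\int_0^1g\,d\tilde W_n=N_n$. $\square$

### S6. Proof of Theorem 3

By the definition of the estimator,
$$\log\frac{\hat G_{\tau^*}(\hat z)}{G_{\tau^*}(z)}=(\hat\gamma-\gamma)\log d_n+\mu_nc_{t_k}+T_k-\{L(t_kd_n,z)-L(t_k,z)-\gamma\log d_n\}.$$
We have $T_k=O_p(\kappa^{-1/2})$. The term in braces is $O(\kappa^{-1/2})$ by (S.4), and so is $A(t_k)(d_n^\varrho-1)/\varrho$. With $\varepsilon_n=\kappa^{-1/2}\log d_n\to0$, Theorem 2 shows that the right side is
$$\mu_nc_{t_k}+\varepsilon_n\{\lambda+\sigma N_n+o_p(1)\}.$$
Exponentiating adds an error $O_p(c_{t_k}^2+\varepsilon_n^2)=o_p(\varepsilon_n)$. This proves the expansion.

Replacing $\mu_n$ by $\mu_2$ changes the normalized statistic by $(\mu_n-\mu_2)\sqrt\kappa\,c_{t_k}/\log d_n$, where $\sqrt\kappa\,c_{t_k}=O\{\log(n/k)\}$. This change is $o_p(1)$ in each of the three cases.

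(a) Use $\mu_n\to\mu_2$. If $n(1-\tau^*)$ is bounded, then $\log d_n\ge2\eta\log n-C$, so this case applies.

(b) Here $\mu_n-\mu_2=O_p(h^\delta)$ for some $\delta>0$, and $h^\delta\log n\to0$ by (S.3).

(c) Here $\sqrt\kappa\,c_{t_k}=O(\sqrt\kappa\,h^2)\to0$. $\square$
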